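# An Ode in Four Movements: Gradient Decay in Random, Smooth, Bracket-Generating Neural ODEs on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the rates at which gradients vanish in deep Neural ODEs with independent random weights and step sizes. We treat all smooth architectures whose state lies on a compact manifold and whose layers satisfy Hörmander's bracket condition. For each of them, the expected logarithm of the worst gradient attenuation over $k$ layers is of order $k$, of order $\sqrt k$, of order $\log k$, or bounded. The last two laws hold exactly when the architecture is, after a smooth embedding of its state, a finite nest of flows on orthogonal groups, each driven by the preceding ones. The square-root law occurs, but only on manifolds whose fundamental group has exponential growth. On rotation groups, spheres and tori, nesting orthogonal flows is therefore the only way for such an architecture to avoid exponentially vanishing gradients. The proof rests on a global structure theorem for these random flows when their Lyapunov exponents are zero.

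## 1 Introduction

A Neural ODE [2] transforms a state by integrating
$$\dot x_t=f_{u(t)}(x_t),\qquad t\in[0,T], \tag{1}$$
where $u(t)$ collects the weights at depth $t$. In a recurrent model, $u(t)$ is the input at time $t$. If $\Phi$ denotes the map $x_0\mapsto x_T$, a loss $\mathcal L(x_T)$ is backpropagated by
$$\frac{\partial\mathcal L}{\partial x_0}=D\Phi(x_0)^\top\frac{\partial\mathcal L}{\partial x_T}.$$
The largest factor by which a gradient can shrink is thus $\|D\Phi(x_0)^{-1}\|$. Its exponential growth with depth is the vanishing gradient problem [3].

Choromanski et al. [1] proposed to address this problem by combining compactness with nesting. In their ODEtoODE, a flow $\dot W=Wb_\psi(t,W)$ on the orthogonal group drives a second flow $\dot x=f(Wx)$. They show that gradient norms change by at most a factor $e$ on the unit time interval. At depth $T$ the same argument gives $e^T$, and this is attained: for $W\equiv I$, $f=|\cdot|$ and a negative initial state, $x_T=e^{-T}x_0$.

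This leaves a basic question open. Which flows on compact manifolds keep their gradients at large depth, and does nesting have anything to do with it?

We answer it for smooth architectures that satisfy Hörmander's bracket condition. Write $\Lambda_k$ for the expectation of $\log\|D\Phi^{-1}\|$ after $k$ independent random layers, started from a stationary state. Our contributions, all in this setting, are as follows.

- We prove that $\Lambda_k$ is $\Theta(k)$, $\Theta(\sqrt k)$, $\Theta(\log k)$ or $O(1)$ (Sec. 4.2). All four laws occur (Sec. 5).
- We identify the last two classes with nested orthogonal flows. An average-case bound $\Lambda_k=o(\sqrt k)$ therefore forces polynomial gradient bounds for *every* choice of weights.
- We show that a subexponential rate forces a finite cover of the state manifold to be a tower of isometric and toral bundles. This excludes the square-root law on rotation groups, spheres and tori.
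- We derive simple tests for exponential vanishing (Sec. 4.3). For example, one saddle point of one layer suffices.

Sec. 6 states the limits of these results. The proofs are in the Appendix.

## 2 Related work

**Stable architectures.** Unitary recurrences [4], antisymmetric and Hamiltonian networks [5], ODEtoODEs [1] and stacked linear recurrences [6] are designed to propagate gradients well. Our concern is the converse. Bengio, Simard and Frasconi [3] showed that storing information in hyperbolic attractors makes gradients vanish. Gonzalez et al. [7] showed that models with a negative top Lyapunov exponent can, under regularity conditions, be evaluated approximately by logarithmically many linear passes. We study zero exponents and obtain an exact form whose number of levels does not grow with depth.

**Lyapunov exponents of random flows.** The closest earlier results are Furstenberg's criterion [8] and its extensions by Ledrappier [9] and Baxendale [10]. They show that equal exponents force an invariant family of measures on tangent directions, and hence an invariant conformal structure or a finite invariant family of subbundles. Positive exponents are then proved by excluding such structures, generically [11] or under nondegeneracy conditions on the derivative process [12, 13]. Dolgopyat and Krikorian [14] proved rigidity for perturbations of rotations of spheres. We start from the same criterion, assume a bracket condition only on the state itself, and determine the global form of the degenerate systems. We know of no earlier classification of this kind.

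**Distal systems and foliations.** Furstenberg [15] proved that minimal distal actions are towers of isometric extensions, and Rees [16] studied these towers on manifolds. Distality is a conclusion here, and our square-root class is not distal. We borrow the use of foliate vector fields from Molino [17], the use of the sub-Laplacian to control isometries from Capogna and Le Donne [18], and the lattice theorems of Auslander, Mostow and Malcev [19].

## 3 Neural ODEs on compact manifolds

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge1$. An *architecture* is a family of vector fields $(f_u)_{u\in U}$ on $M$, indexed by a compact metric space of weights. We assume the following throughout.

**Assumption 3.1.** Each $f_u$ is smooth, and $u\mapsto f_u$ is continuous in the $C^\infty$ topology. The fields $f_u$ and their iterated Lie brackets span $T_xM$ at every $x$.

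The bracket condition holds, for instance, whenever the weights can move the state in every tangent direction.

### 3.1 Networks and random weights

Let $\varphi^u_t$ be the flow of $f_u$. A *network of depth $T$* is a map
$$\Phi=\varphi^{u_k}_{t_k}\circ\cdots\circ\varphi^{u_1}_{t_1},\qquad t_i\ge0,\quad \textstyle\sum_i t_i=T .$$
Two states $x,y$ *can be merged* if $\inf_\Phi\operatorname{dist}(\Phi x,\Phi y)=0$, where the infimum is over all networks.

Fix a probability measure $\mu$ with full support on $U$. The *random network* $\Phi_k$ has independent weights $u_i\sim\mu$ and independent step sizes $t_i$, uniform on $[0,1]$. The states $x_k=\Phi_k(x_0)$ form a Markov chain. We draw $x_0$, independently of the layers, from an ergodic stationary law $\nu$, which exists by compactness. Define
$$\Lambda_k=\mathbb E\log\|D\Phi_k(x_0)^{-1}\|,\qquad \lambda=\lim_{k\to\infty}\frac{\Lambda_k}{k}=\inf_k\frac{\Lambda_k}{k}. \tag{2}$$
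The limit exists by subadditivity, and $-\lambda$ is the smallest Lyapunov exponent. If $\lambda>0$, then almost surely gradients vanish exponentially in some direction.

### 3.2 Nests and towers

An architecture is *nested with $r$ levels* if there is a smooth embedding $(z_1,\dots,z_r):M\to\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_r}$ in which (1) reads
$$\dot z_j=A_j(u,z_1,\dots,z_{j-1})\,z_j,\qquad A_j^\top=-A_j. \tag{3}$$
The matrices $A_j$ are smooth in $z$, with derivatives jointly continuous in $(u,z)$.

Equivalently, $z_j(t)=W_j(t)^\top z_j(0)$, where $\dot W_j=W_jb_j$, $W_j(0)=I$ and $b_j=-A_j$. Each level is thus an orthogonal matrix flow as in [1], with a generator that depends only on the weights and on earlier levels. With one level, the architecture is a linear orthogonal recurrence.

Let $\mathcal G$ be the group generated by all $\varphi^u_t$, $t\in\mathbb R$. An object is *invariant* if $\mathcal G$ preserves it. A *floor* is a smooth fibre bundle $M\to B$, with connected fibres of positive dimension, such that every $f_u$ projects to $B$. The projected fields again satisfy Assumption 3.1. A floor is:

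- *isometric* if its fibres carry a smooth invariant family of Riemannian metrics;
- *toral* if its fibres are affine tori $\mathbb R^m/\mathbb Z^m$ and $\mathcal G$ maps fibres to fibres affinely.

A *tower* is a sequence of floors $M=M_r\to\cdots\to M_0=\{\text{point}\}$. Necessarily $r\le n$.

## 4 Theoretical results

### 4.1 Nested architectures keep their gradients

**Lemma 4.1.** *If an architecture is nested with $r$ levels, there is a constant $C$ such that, for every network of depth $T$ and every differentiable loss,*
$$\frac{1}{C(1+T)^{r-1}}\Big\|\frac{\partial\mathcal L}{\partial x_T}\Big\|\le\Big\|\frac{\partial\mathcal L}{\partial x_0}\Big\|\le C(1+T)^{r-1}\Big\|\frac{\partial\mathcal L}{\partial x_T}\Big\| .$$
*Moreover, no two distinct states can be merged.*

### 4.2 The four laws

**Theorem 1.** *Under Assumption 3.1, exactly one of the following holds for the random network as $k\to\infty$.*

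1. *$\Lambda_k=\Theta(k)$.*
2. *$\Lambda_k=\Theta(\sqrt k)$. This is possible only if $\pi_1(M)$ has exponential growth.*
3. *$\Lambda_k=\Theta(\log k)$. This holds if and only if the architecture is nested but cannot be nested with one level. At most $n$ levels are then needed.*
4. *$\Lambda_k=O(1)$. This holds if and only if the architecture is nested with one level.*

In particular, a depth-independent gradient bound, even on average, holds only for linear orthogonal recurrences in disguise. The following geometric statement covers cases 2 to 4 together.

**Theorem 2.** *Under Assumption 3.1, if $\lambda=0$, then the lift of the architecture to some finite connected cover of $M$ has a tower in which every floor is isometric or toral.*

The proof has three stages. Zero exponents first give an invariant volume and, on a finite cover, an invariant subbundle on which the dynamics is conformal. Next we turn this infinitesimal structure into a floor, although the subbundle need not be integrable and the leaves it generates may be dense. This is the main step (Lemma 6). Finally, a martingale argument shows that whatever is not exactly preserved must fluctuate at least diffusively, which produces the gaps between the laws.

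### 4.3 Tests for exponential vanishing

**Corollary 4.2.** *Suppose Assumption 3.1 holds and $\pi_1(M)$ has subexponential growth, as it does for $\mathrm{SO}(d)$, spheres, tori and their products. The following are equivalent:*

- *(a) $\lambda=0$;*
- *(b) the architecture is nested;*
- *(c) no two distinct states can be merged.*

On these manifolds, an architecture that can forget the difference between a single pair of states, however slowly and with however special a choice of weights, loses gradients exponentially at random weights.

**Corollary 4.3.** *Under Assumption 3.1, on any $M$, each of the following implies $\lambda>0$:*

- *(a) some $f_u$ has a zero at which its linearization has an eigenvalue with nonzero real part;*
- *(b) every pair of states can be merged.*

Condition (b) holds for any architecture that can approximately interpolate arbitrary data on two points. When the layers preserve a smooth volume, the Lyapunov exponents sum to zero. Both corollaries then also give criteria for a positive top exponent, that is, for exploding gradients.

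## 5 Examples

**Exponential: isospectral layers.** On $\mathrm{SO}(d)$, $d\ge2$, take the double-bracket fields $f_{Q,N}(W)=W[W^\top QW,N]$ used in [1]. Let $Q,N$ range over symmetric matrices of norm at most one. Here they are resampled in each layer, whereas [1] keeps them fixed. Commutators of symmetric matrices span the skew-symmetric ones, so Assumption 3.1 holds. For diagonal $Q,N$, the identity is a zero with eigenvalues $-(Q_{ii}-Q_{jj})(N_{ii}-N_{jj})$. Corollary 4.3 gives $\Lambda_k=\Theta(k)$.

**Square root: a solvmanifold.** Let $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, with eigenvalues $e^{\pm\kappa}$ and eigenvectors $v_\pm$. Let $M$ be the quotient of $\mathbb T^2\times\mathbb R$ by $(y,s)\mapsto(Ay,s+1)$. Sample uniformly from the fields $Y_\pm=e^{\pm\kappa s}v_\pm$, $\partial_s$ and their negatives.

In the frame $(Y_+,Y_-,\partial_s)$ the Jacobian is triangular with diagonal $(e^{-\kappa s_k},e^{\kappa s_k},1)$, where $s_k$ is a symmetric random walk with bounded steps. Lemma 5(a) and Doob's inequality give $\Lambda_k=O(\sqrt k)$. The flow of $\partial_s$ violates the bounds of Lemma 4.1, so the architecture is not nested. Hence $\Lambda_k=\Theta(\sqrt k)$.

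**Logarithmic: a chain of phases.** On $\mathbb T^n$, $n\ge2$, take $\dot\theta_1=u_1$ and $\dot\theta_j=u_j+\sin\theta_{j-1}$, with $u\in[-1,1]^n$. This is nested, with $z_j=(\cos\theta_j,\sin\theta_j)$. For $u=0$, the linearization at the origin is a nilpotent Jordan block of size $n$. The exponent in Lemma 4.1 is therefore attained, all $n$ levels are needed, and $\Lambda_k=\Theta(\log k)$.

**Bounded: state-independent generators.** The flow $\dot W=Wb$ on $\mathrm{SO}(d)$, with $b$ in the unit ball of skew-symmetric matrices, has one level.

## 6 Conclusion

For smooth, bracket-generating Neural ODEs on compact manifolds, gradients at random weights obey one of four laws. The two mild laws characterize nested orthogonal flows, so the nesting idea of [1] is necessary, in the strict triangular form (3).

The results concern a fixed architecture as depth grows, and the constants depend on it. They measure the worst gradient direction. They do not cover nonsmooth activations or noncompact state spaces, and in particular not the main flow $\dot x=|Wx|$ of [1]. The lower bounds use independent weights and random step sizes, and make no claim about trained weights.

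## 7 Broader impact

**Architecture design.** Each level of (3) is linear once the earlier levels are known. Within our setting, a search for models with polynomially controlled gradients can be restricted to stacks of orthogonal linear recurrences with nonlinear couplings between levels.

**Random flows.** For incompressible flows in the model of Sec. 3, Corollary 4.3 reduces a proof of chaos to the bracket condition and one hyperbolic stagnation point.

# APPENDIX

## A Proof of Lemma 4.1

Take two solutions $z,z'$ of (3) with the same weights, and put $e_j=|z_j-z_j'|$. We have
$$\dot z_j-\dot z_j'=A_j(u,z)(z_j-z_j')+\big(A_j(u,z)-A_j(u,z')\big)z_j' .$$
The first term is orthogonal to $z_j-z_j'$, so $|\dot e_j|\le C\sum_{i<j}e_i$ almost everywhere. By induction, $e_j(T)\le C(1+T)^{j-1}|z(0)-z'(0)|$, and the same holds with time reversed. Thus $\Phi$ and $\Phi^{-1}$ are $C(1+T)^{r-1}$-Lipschitz, which gives the gradient bounds.

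If $j$ is the first level at which the initial states differ, the earlier levels agree forever and $e_j$ is a positive constant. The states cannot be merged. ∎

## B Proofs of Theorems 1 and 2

Constants $c,C>0$ may depend on the architecture, on $\mu$ and on auxiliary choices, but not on $k$. A *volume* is a smooth positive probability density. Fix $o\in M$ and put
$$H=\{D\varphi(o):\varphi\in\mathcal G,\ \varphi(o)=o\}\subset \mathrm{GL}(T_oM).$$
We call a linear group *neutral* if all eigenvalues of its elements have modulus one. Let $\mathfrak g$ be the Lie algebra generated by the fields $\varphi_*f_u$, for $\varphi\in\mathcal G$ and $u\in U$.

We use two standard consequences of the bracket condition [20, Chs. 5 and 8].

- *Orbit theorem.* The group $\mathcal G$ is transitive, and the fields $\varphi_*f_u$ span every tangent space.
- *Krener's construction.* For each $x$ there are $u_1,\dots,u_n$ such that $t\mapsto\varphi^{u_n}_{t_n}\cdots\varphi^{u_1}_{t_1}(x)$ has rank $n$ at some $t\in(0,1)^n$.

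By compactness, finitely many fields $X_1,\dots,X_N$ of the form $\varphi_*f_u$ span every tangent space. Put
$$\sigma_t=\exp(t_1X_1)\cdots\exp(t_NX_N)\in\mathcal G .$$
The map $(t,x)\mapsto(x,\sigma_tx)$ is a submersion for small $t$. Hence, for a smooth probability density $\beta$ supported near $0$,
$$\int\psi(\sigma_tx)\beta(t)\,dt=\int_M K_\beta(x,y)\psi(y)\,dy \tag{4}$$
with a smooth kernel $K_\beta$.

### B.1 Homogeneity

**Lemma 1.**

*(a) Every $x$ equals $\varphi(o)$ for some $\varphi\in\mathcal G$ with $\sup_M\|D\varphi^{\pm1}\|\le C$. An $H$-invariant subspace of $T_oM$ extends to a smooth invariant subbundle. The same holds for $H$-invariant inner products and conformal classes on subquotients.*

*(b) The flows of fields in $\mathfrak g$ preserve all these structures, and any invariant volume.*

*(c) Let $F$ be an invariant integrable subbundle. A field in $\mathfrak g$ that is tangent to a leaf at one point is tangent along the whole leaf. If $F\neq0$ and the leaves are compact, they are the fibres of a floor, with local trivializations given by elements of $\mathcal G$.*

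*Proof.* (a) For $y$ near any $x$ we can solve $\sigma_{t(y)}x=y$ with $t(y)$ smooth. Transitivity and a finite cover of $M$ by such neighbourhoods give the first claim. Transporting an $H$-invariant structure by $\mathcal G$ is well defined, and these local sections show that the result is smooth.

(b) The fields whose flows preserve such a structure form a Lie algebra, which contains the generators of $\mathfrak g$.

(c) By (b), the transverse components of $X\in\mathfrak g$ in a foliation chart depend only on the transverse coordinates. So the set where $X$ is tangent to a leaf is open and closed in that leaf.

Let $L$ be a compact leaf. Choose fields among the $X_i$, say $X_1,\dots,X_q$, that form a basis of the normal space at one point of $L$. By the first claim, applied to their linear combinations, they do so along all of $L$. The map
$$(t,y)\mapsto\exp(t_1X_1)\cdots\exp(t_qX_q)y$$
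is therefore a diffeomorphism from $\{|t|<\varepsilon\}\times L$ onto an open set. It sends each $\{t\}\times L$ onto a leaf. These are the required trivializations. The leaf space is Hausdorff because distinct compact leaves have disjoint neighbourhoods of this form. ∎

### B.2 Consequences of a zero exponent

Below, $\varphi$ under an expectation denotes one random layer. The next lemma is the entropy argument of [8, 10] in our setting.

**Lemma 2.** *We have $\lambda\ge0$. If $\lambda=0$, then $\nu$ is an invariant volume.*

*Proof.* By Krener's construction and the full support of $\mu$, the $n$-step transition law from every point has a nonzero absolutely continuous part. The chain also preserves absolute continuity. So $n$ steps would strictly reduce the mass of a nonzero singular part of $\nu$. By stationarity, $\nu$ has a density $\rho$. Put
$$J=\frac{\rho(x_1)}{\rho(x_0)}\,|\det D\varphi(x_0)|,\qquad \xi=\log\rho(x_1)-\log\rho(x_0).$$
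A change of variables gives $\mathbb EJ\le1$, so $\xi^+$ is integrable. Truncating $\log\rho$ to $[-K,K]$ gives differences $\xi_K$ with mean zero, and $\xi_K^\pm\uparrow\xi^\pm$. Hence $\xi$ is integrable with mean zero. Since $\log|\det D\Phi_k|\ge-n\log\|D\Phi_k^{-1}\|$, we obtain
$$-n\lambda\le\mathbb E\log|\det D\varphi(x_0)|=\mathbb E\log J\le\mathbb EJ-1\le0 .$$

If $\lambda=0$, then $J=1$ almost surely, so almost every layer preserves $\nu$. By continuity and full support, all of $\mathcal G$ does. Averaging $(\sigma_t)_*\nu=\nu$ and using (4) shows that $\rho$ is smooth. It is positive by transitivity. ∎

When there is an invariant volume, $|\det D\Phi|$ is bounded above and below. Consequently
$$\log\|D\Phi^{-1}\|\ge-C,\qquad \log\|D\Phi\|\le(n-1)\log\|D\Phi^{-1}\|+C. \tag{5}$$

**Lemma 3.** *Suppose there is an invariant volume. Then it is the only stationary law.*

*Moreover, let $\mathcal A\to M$ be an affine bundle modelled on a Euclidean vector bundle $Y$. Let $\mathcal G$ act on $\mathcal A$ by fibrewise affine isometries, with layers acting continuously in all variables. For a continuous section $s_0$, put*
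$$\delta_k=\Phi_k^{-1}\cdot s_0(x_k)-s_0(x_0)\in Y_{x_0}.$$

*(a) If $\mathcal A$ has no continuous invariant section, then $\mathbb P(|\delta_k|\ge c\sqrt k)\ge c$ for large $k$.*

*(b) If $\mathbb E|\delta_k|=o(k)$, then $\mathbb E\max_{j\le k}|\delta_j|\le C\sqrt k$.*

*Proof.* On continuous sections of $Y$, define the contraction $(Py)(x)=\mathbb E\,\varphi^{-1}\cdot y(\varphi x)$. We first show that
$$\text{every continuous section has the form } w+(I-P)y,\text{ with } w \text{ invariant}. \tag{6}$$

Krener's construction and the inverse function theorem give a finite open cover $(O_a)$ of $M$ and nonempty open sets $U_a\times I_a\subset U^n\times(0,1)^n$ with the following property. For $x\in O_a$ and weights in $U_a$, the map $t\mapsto\Phi_n(x)$ is a diffeomorphism of $I_a$ onto its image. Take a partition of unity $\chi_a$ subordinate to the cover, and nonzero continuous functions $0\le\beta_a\le1$ compactly supported in $U_a\times I_a$. Set
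$$(Ky)(x)=\sum_a\chi_a(x)\,\mathbb E\big[\beta_a(u,t)\,\Phi_n^{-1}\cdot y(\Phi_nx)\big].$$
Changing variables from $t$ to $\Phi_nx$ shows that $K$ has a continuous kernel, so it is compact. Also $\|P^n-K\|\le1-\min_a\mathbb E\beta_a<1$.

For a contraction with this property, the uniform ergodic theorem [21] splits the space as $\ker(I-P)\oplus\operatorname{ran}(I-P)$. If $Pw=w$, then integration against the invariant volume gives
$$\mathbb E\int|\varphi^{-1}\cdot w(\varphi x)-w(x)|^2=2\|w\|_{L^2}^2-2\langle Pw,w\rangle_{L^2}=0 .$$
So $w$ is invariant, and (6) follows. For the trivial line bundle, $w$ is constant. All stationary laws therefore give the same integral to each continuous function, which proves uniqueness.

Apply (6) to the section $\mathbb E\,\varphi^{-1}\cdot s_0(\varphi x)-s_0(x)$, and put $s=s_0+y$. Then $\mathbb E\,\varphi^{-1}\cdot s(\varphi x)=s(x)+w(x)$. Hence
$$m_k=\Phi_k^{-1}\cdot s(x_k)-s(x_0)-kw(x_0)$$
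is a martingale in $Y_{x_0}$ with bounded increments, and
$$\delta_k=kw(x_0)+m_k+O(1).$$
The action is isometric and the chain is stationary, so $\mathbb E|m_k|^2=vk$ for some $v\ge0$. Azuma's inequality gives $\mathbb E|m_k|^4\le Ck^2$. The norm $|w|$ is constant on $M$.

If $w\ne0$, then $|\delta_k|/k\to|w|$ in $L^2$. This proves (a) in that case and excludes the hypothesis of (b). Suppose $w=0$. Doob's inequality gives (b). If $v=0$, then $s$ is invariant by continuity. Otherwise the Paley–Zygmund inequality gives (a). ∎

If $\lambda=0$, the same is true on every finite connected cover and on the base of every floor. Indeed, the lifted or projected volume is the unique stationary law there, and the norms of inverse Jacobians increase by at most a constant factor.

A *conformal flag* is a chain of invariant subbundles $0=E_0\subsetneq\cdots\subsetneq E_l=TM$ with an invariant conformal class on each quotient $E_i/E_{i-1}$.

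**Lemma 4.** *If $\lambda=0$, there is a finite connected cover of $M$ that has a conformal flag, and whose group $H$ has finite index in that of $M$.*

*Proof.* Take a composition series of the $H$-module $T_oM$. Let $F$ be the invariant subquotient bundle of one irreducible factor. By (5), all Lyapunov exponents on $F$ vanish.

Ledrappier's invariance principle ([9]; see [12, Thm. 2.8] or [11, Prop. 3.1]) states that, when all exponents of a log-integrable cocycle are equal, there is a measurable family of probability measures $\eta_x$ on the projective spaces $\mathbb P(F_x)$ with $\varphi_*\eta_x=\eta_{\varphi x}$ almost surely. By continuity, $\int\eta_x\,d\nu(x)$ is invariant under all of $\mathcal G$.

For a continuous function $\psi$ on $\mathbb P(F)$, put $\bar\psi(x)=\int\psi\,d\eta_x$. Invariance gives
$$\|\bar\psi\circ\sigma_t-\bar\psi\|_{L^\infty}\le\|\psi\circ\sigma_t-\psi\|_\infty\to0\qquad(t\to0).$$
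By (4), $\bar\psi$ is an $L^\infty$ limit of continuous functions, so it has a unique continuous version. Evaluating these versions at $o$ defines an $H$-invariant probability measure $\eta$ on $\mathbb P(F_o)$.

Let $p$ be the least dimension of a subspace with positive $\eta$-mass. Distinct $p$-dimensional subspaces meet in null sets. So their maximal mass is attained, by finitely many subspaces $W_1,\dots,W_b$. These are permuted by $H$, and they span $F_o$ by irreducibility.

The restriction of $\eta$ to $\mathbb P(W_i)$ charges no proper subspace. By Furstenberg's lemma [22, §3.2], the stabilizer of such a measure in $\mathrm{PGL}(W_i)$ is compact. Hence the subgroup fixing every $W_i$ acts conformally on each of them. It also acts conformally on the successive quotients of the sums $W_1+\dots+W_i$, since each is a quotient of some $W_i$.

Collect the preimages in $T_oM$ of these subspaces, for all factors, into an ordered tuple. Its $H$-orbit is finite. By the local sections in Lemma 1, its $\mathcal G$-orbit in a product of Grassmann bundles is a finite cover of $M$. The cover is connected because $\mathcal G$ is generated by flows. Its group $H$ is the stabilizer of the tuple, and Lemma 1(a) gives the flag. ∎

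**Lemma 5.**

*(a) Suppose $M$ has a conformal flag, and choose metrics in its conformal classes. Let $\Phi_k$ be a product of $k$ maps $\varphi^u_t$ with $|t|\le1$. Let $e^{S_{i,j}}$ be the factor by which $D\Phi_j(x)$ scales the $i$-th quotient. Then*
$$\|D\Phi_k(x)^{\pm1}\|\le Ck^{n-1}\exp\Big(2n\max_{i,\,j\le k}|S_{i,j}|\Big).$$

*(b) (cf. [23]) A neutral group of matrices over $\mathbb Q$ or $\mathbb R$ that is irreducible over that field is bounded.*

*Proof.* (a) In a smooth splitting of the flag, the Jacobian of each factor and its inverse are bounded and block triangular. Expand the product. Each nonzero term has at most $n-1$ off-diagonal factors, so there are $O(k^{n-1})$ terms. Each term has at most $n$ runs of diagonal factors, and each run has norm at most $\exp(2\max|S_{i,j}|)$.

(b) The linear span of the group has a faithful irreducible module, so it is a simple algebra. The kernel of the form $\operatorname{tr}(ab)$ is an ideal that does not contain $I$, so it is zero. Choose a basis $g_i$ of the algebra inside the group. The functionals $g\mapsto\operatorname{tr}(gg_i)$ are linear coordinates, and on the group they are bounded by the size of the matrices. ∎

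### B.3 From a conformal subbundle to a floor

We use two facts about lattices [19, Thm. 8.24, Thm. 3.3 and Prop. 2.17].

- *Auslander.* If $\Gamma$ is a discrete subgroup of a Lie group and $A$ is a closed connected solvable normal subgroup, then the identity component of $\overline{\Gamma A}$ is solvable.
- *Mostow and Malcev.* A lattice in a simply connected solvable Lie group meets the nilradical in a lattice, and meets the centre of the nilradical in a lattice.

**Lemma 6.** *Suppose $\mathcal G$ preserves a volume $\nu$, a subbundle $E\ne0$ and a conformal class on $E$. Then there is a floor $M\to B$ of one of two kinds:*

- *(i) an isometric floor;*
- *(ii) a toral floor such that the stabilizer of $o$ acts on the fibre through $o$ by a subgroup of $\mathrm{GL}_m(\mathbb Z)$ that is irreducible over $\mathbb Q$ and not neutral.*

*Proof.* Let $E^j$ be spanned by brackets of at most $j$ sections of $E$, with $E^0=0$. Each $E^j$ is invariant and so has constant rank. Their union $F$ is integrable. Let $L$ be its leaf through $o$.

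Let $\mathfrak g_L$ be the Lie algebra of restrictions to $L$ of those fields in $\mathfrak g$ that are tangent to $L$. These fields are complete and have bounded length. By Lemma 1(c) they span $TL$. So the group $\mathcal K$ generated by their flows is transitive on $L$.

**Step 1: the conformal factor can be made constant on leaves.** The tensor $\sum_iX_i\otimes X_i$ induces a metric on $TM/F$, and hence a density $\tau$ on $TM/F$. In foliation charts, $\tau$ depends only on the transverse coordinates. The same holds for $\varphi^*\tau$ whenever $\varphi$ preserves $F$. Let $\omega=\nu/\tau$, a density on $F$. If $\varphi$ preserves $F$ and $\nu$, then $\varphi^*\omega/\omega$ is constant on each leaf.

A metric $h$ on $E$ induces metrics on the quotients $E^j/E^{j-1}$ through the surjective bracket maps $E^{\otimes j}\to E^j/E^{j-1}$. It therefore induces a density $\omega_h$ on $F$, the Popp density [24]. This construction commutes with diffeomorphisms, and
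$$\omega_{e^{2a}h}=e^{qa}\omega_h,\qquad q=\sum_j j\,\operatorname{rank}(E^j/E^{j-1})>0 .$$
Choose $h$ in the given conformal class with $\omega_h=\omega$. Then every diffeomorphism preserving $\nu$, $E$ and the conformal class multiplies $h$ by a factor that is constant on each leaf.

**Step 2: $\mathcal K$ preserves $h$ on $L$.** Let $d$ be the distance on each leaf given by $h$-lengths of curves tangent to $E$. By the Chow–Rashevskii theorem [24], it is finite and induces the leaf topology. So the unit $d$-ball at $o$ contains a Riemannian ball of the leaf.

Transport this inclusion by the maps of Lemma 1(a). We find that leafwise Riemannian distance at most $c$ implies $d\le C$, uniformly on $M$. Hence any time-$t$ map $\kappa$ of a field in $\mathfrak g_L$ satisfies $D:=\sup_{x\in L}d(x,\kappa x)<\infty$.

By Step 1 and Lemma 1(b), $\kappa$ multiplies $d$ by a constant $\alpha$. If $\alpha\ne1$, then $d$ is unbounded on $L$. But the triangle inequality gives $|\alpha-1|\,d(x,y)\le2D$. So $\alpha=1$, and $\mathcal K$ preserves both $h$ and $\omega_h$ on $L$.

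**Step 3: $\mathfrak g_L$ is a compact Lie algebra.** The sub-Laplacian $\Delta=\operatorname{div}_\omega\nabla_h$ is a differential operator along the leaves, with coefficients that are smooth on $M$. On $L$ it commutes with $\mathcal K$. Locally it is a sum of squares of bracket-generating fields plus a first-order term.

Hörmander's subelliptic estimate [25] bounds a local $H^{s+\varepsilon}$ norm of $\psi$ by local $H^s$ norms of $\psi$ and $\Delta\psi$. Iterating it and applying the Sobolev embedding gives an integer $p$ with
$$|d\psi(o)|\le C\sum_{j=0}^p\sup_L|\Delta^j\psi|\qquad\text{for }\psi\in C^\infty(L).$$
Take $\psi=\zeta\circ\kappa$, where $\kappa\in\mathcal K$ and $\zeta$ is a coordinate of a fixed Euclidean embedding of $M$. Then $\Delta^j\psi=(\Delta^j\zeta)\circ\kappa$ is bounded independently of $\kappa$, because $M$ is compact. So $\|D\kappa(o)\|\le C$. Since $\kappa$ preserves $\omega$, also $\|D\kappa(o)^{-1}\|\le C$.

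The stabilizer of $o$ in $\mathcal K$ therefore preserves an inner product on $T_oL$. Transporting it gives a smooth $\mathcal K$-invariant Riemannian metric on $L$, uniformly equivalent to the ambient one. The elements of $\mathfrak g_L$ are Killing fields of bounded length for this metric.

It follows that $\mathfrak g_L$ is finite dimensional, and that its adjoint group preserves the supremum norm, hence an inner product. Thus $\mathfrak g_L$ is the direct sum of its centre and the compact semisimple algebra $\mathfrak s_L=[\mathfrak g_L,\mathfrak g_L]$. The same holds on every leaf, since $\varphi_*\mathfrak g_L=\mathfrak g_{\varphi L}$ for $\varphi\in\mathcal G$.

**Step 4: the case $\mathfrak s_L\ne0$.** Let $L_x$ be the leaf through $x$, and put $S_x=\{X(x):X\in\mathfrak s_{L_x}\}$. This is a nonzero invariant subbundle. Its integral manifolds are the orbits of the simply connected groups with Lie algebras $\mathfrak s_{L_x}$, and these groups are compact by Weyl's theorem. The negative of the Killing form induces a quotient metric on $S_x$. This metric is invariant, because Lie algebra isomorphisms preserve Killing forms. Lemma 1 gives a floor of kind (i).

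**Step 5: the case $\mathfrak s_L=0$.** Now $\mathfrak g_L$ is abelian. A field $X\in\mathfrak g$ that vanishes at $x$ is tangent to $L_x$, where it commutes with a spanning family. So it vanishes on all of $L_x$. Therefore
$$\nabla_{X(x)}Y=[X,Y](x),\qquad X\in\mathfrak g,\quad Y\text{ a section of }F,$$
is a well-defined connection on $F$. It is flat by the Jacobi identity.

Let $\varpi:\tilde M\to M$ be the universal cover, with deck group $\Gamma$. The parallel sections on $\tilde M$ form a nonzero $\Gamma$-invariant space $\mathfrak a$ of vector fields that commute with the lift of $\mathfrak g$. They also commute with each other. Indeed, they are constant in leaf coordinates in which $\mathfrak g_L$ consists of constant fields.

Let $Z$ be the group of diffeomorphisms of $\tilde M$ that preserve every lifted field of $\mathfrak g$. It is a closed group of isometries of the complete metric determined by the lift of $\sum_iX_i\otimes X_i$. By the Myers–Steenrod theorem it is a Lie group acting smoothly and properly. It acts freely, because it commutes with the transitive group of lifted flows. The subgroup $\Gamma\subset Z$ is discrete. It is cocompact in $Z$, because it acts cocompactly on $\tilde M$ and $Z$ acts properly.

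The fields in $\mathfrak a$ are Killing, hence complete. The closure $A$ of the group they generate is a nontrivial connected abelian subgroup of $Z$, normalized by $\Gamma$. By Auslander's theorem, applied in $\overline{\Gamma A}$, the identity component $R$ of $\overline{\Gamma A}$ is solvable. Since $R$ is open in $\overline{\Gamma A}$, the group $\Gamma\cap R$ is a cocompact lattice in $R$.

Let $\Sigma$ be the preimage of this lattice in the universal covering group $\tilde R$. The centre $V_0$ of the nilradical of $\tilde R$ is a nonzero vector group, and $\Sigma\cap V_0$ is a lattice in it. Conjugation by $\Gamma$ lifts to $\tilde R$ and preserves both $V_0$ and $\Sigma$. Choose a minimal nonzero $\Gamma$-invariant subspace $V\subset V_0$ spanned by lattice points.

The group $V$ acts locally freely on $\tilde M$. Its orbits are permuted by $\Gamma$ and by the lifted flows, so they descend to an invariant foliation of $M$. Since $Z$ acts freely, the map $v\mapsto\varpi(v\tilde x)$ identifies each leaf with the torus $V/(\Sigma\cap V)$. For $\gamma\in\Gamma$, and for a lift $\tilde\varphi$ of $\varphi\in\mathcal G$ composed of lifted flows,
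$$\varpi(v\gamma\tilde x)=\varpi\big((\gamma^{-1}v\gamma)\tilde x\big),\qquad \varphi\big(\varpi(v\tilde x)\big)=\varpi(v\tilde\varphi\tilde x).$$
So the affine structures on the leaves are well defined and invariant. Lemma 1(c) gives a toral floor.

If $\varphi(o)=o$, then $\tilde\varphi\tilde o=\gamma\tilde o$ for some $\gamma$, and $\varphi$ acts on the fibre by $v\mapsto\gamma^{-1}v\gamma$. Every $\gamma$ arises in this way, by transitivity on $\tilde M$. The action is irreducible over $\mathbb Q$ by the choice of $V$. If it is neutral, it is bounded by Lemma 5(b), and the floor is of kind (i) by Lemma 1(a). Otherwise it is of kind (ii). ∎

### B.4 The neutral and non-neutral cases

**Lemma 7.** *If $H$ is neutral, then $M$ has a tower of isometric floors. If $M$ has a tower of $r$ isometric floors, then $H$ is neutral and the architecture is nested with $r$ levels.*

*Proof.* Let $H$ be neutral. By Lemmas 5(b) and 1(a), a composition series of $T_oM$ gives an invariant flag with invariant metrics on its quotients. These metrics define an invariant volume. Apply Lemma 6 to the first term of the flag. The resulting floor $M\to B$ is isometric, since kind (ii) contradicts neutrality.

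By Lemma 5(a), derivatives of the positive and negative powers of any $\varphi\in\mathcal G$ grow at most polynomially on $M$. The same then holds on $B$, so the group $H$ of $B$ is neutral. Induction on dimension gives the tower.

Conversely, the kernels of the projections in an isometric tower form a flag with invariant metrics on its quotients. So $H$ is neutral. It remains to construct one level of (3) from each isometric floor $\pi:M\to B$.

Let $\mathcal E_b$ be the span of the Laplace eigenfunctions of the fibre over $b$ with eigenvalue at most $K$, equipped with the $L^2$ inner product. The trivializations of Lemma 1(c) are isometries on fibres. So these spaces form a smooth Euclidean vector bundle, on which $\mathcal G$ acts by linear isometries.

Let $z(x)\in\mathcal E_{\pi(x)}$ represent evaluation at $x$. The map $z$ is smooth and equivariant. For large $K$ it embeds each fibre, because finite sums of eigenfunctions are $C^1$-dense and embeddings form an open set.

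Embed $\mathcal E$ isometrically in a trivial bundle $B\times\mathbb R^d$, and let $\Pi_b$ be the orthogonal projection onto $\mathcal E_b$. Define a $d\times d$ matrix by
$$G(u,b)v=\frac{d}{dt}\Big|_{t=0}\varphi^u_t\cdot\Pi_bv .$$
The action preserves norms, so $\Pi G$ is skew-symmetric. Hence
$$A=\Pi G+(I-\Pi)G-G^\top(I-\Pi)$$
is skew-symmetric and agrees with $G$ on $\mathcal E_b$. By equivariance, $\dot z=A(u,\pi(x))z$. The matrix $A$ is smooth in $b$ and depends continuously on $f_u$.

By induction, $B$ is embedded by the earlier levels. Extend $A$ to their ambient space using a tubular neighbourhood and a cutoff. The earlier levels together with $z$ embed $M$ and satisfy (3). ∎

**Lemma 8.** *If $\lambda=0$ and $H$ is not neutral, then $\pi_1(M)$ has exponential growth.*

*Proof.* We use induction on dimension. Passing to the cover of Lemma 4 changes neither the hypotheses nor the conclusion. Lemma 6 then gives a floor $M\to B$, and $\pi_1(M)\to\pi_1(B)$ is onto. If the group $H$ of $B$ is not neutral, we are done by induction.

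Otherwise $B$ has a tower of $r\ge0$ isometric floors $B_j\to B_{j-1}$, with fibres $F_j$. By Lemma 7 the floor $M\to B$ cannot be isometric, so it is of kind (ii).

An element $\varphi\in\mathcal G$ fixing $o$ acts on each $F_j$ by an isometry fixing the base point. Such isometries form a compact Lie group, so some power $\varphi^p$ acts trivially on every $\pi_2(F_j)$. The exact sequences
$$\pi_2(F_j)\to\pi_2(B_j)\to\pi_2(B_{j-1})$$
then show that $(\varphi_*^p-1)^r=0$ on $\pi_2(B)$.

Now consider the exact sequence $\pi_2(B)\to\mathbb Z^m\to\pi_1(M)$ of the toral floor. It is equivariant for the stabilizer of $o$. If the first map were nonzero, its image would span $\mathbb Q^m$ by irreducibility. All eigenvalues on the fibre would then be roots of unity, contrary to (ii). So $\mathbb Z^m$ injects into $\pi_1(M)$.

Taking a power or an inverse, choose $\varphi$ whose matrix $A\in\mathrm{GL}_m(\mathbb Z)$ has an eigenvalue of modulus at least $2$. Let $\ell$ be a complex left eigenvector for it, and take $v\in\mathbb Z^m$ with $\ell(v)\ne0$. Applying $\ell$ shows that the $2^k$ elements
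$$\sum_{i<k}\varepsilon_iA^iv,\qquad\varepsilon_i\in\{0,1\},$$
are distinct. Since $\varphi$ is homotopic to the identity, it acts on $\pi_1(M,o)$ as conjugation by some $\gamma$. These elements therefore equal $v^{\varepsilon_0}\gamma v^{\varepsilon_1}\gamma\cdots v^{\varepsilon_{k-1}}\gamma^{1-k}$, and have word length $O(k)$. ∎

### B.5 Proofs of the theorems

*Proof of Theorem 2.* By Lemmas 2, 4 and 6, a finite cover of $M$ has an isometric or toral floor over some $B$ of smaller dimension. If $B$ is not a point, it also has $\lambda=0$. By induction, a finite connected cover of $B$ has a tower of the required kind. Pull the floor back to that cover. The total space is connected, since the fibres are, and it is a finite cover of $M$. ∎

*Proof of Theorem 1.* If $\lambda>0$, then $\lambda k\le\Lambda_k\le Ck$ by (2). Otherwise $\lambda=0$ and $\nu$ is an invariant volume, by Lemma 2. There are three cases.

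**$H$ is not neutral.** Pass to the cover of Lemma 4, which leaves $\Lambda_k$ unchanged. Let $\mathcal A_i$ be the bundle of metrics in the conformal class of the $i$-th quotient. It is an affine bundle over the trivial line bundle, with the difference of $e^{2a}h$ and $h$ defined as $a$. Its displacement $\delta_k$ is the quantity $S_{i,k}$ of Lemma 5. By (5),
$$|S_{i,k}|\le n\log\|D\Phi_k^{-1}\|+C. \tag{7}$$
So $\mathbb E|S_{i,k}|=o(k)$, and Lemmas 3(b) and 5(a) give $\Lambda_k\le C\sqrt k$.

If every $\mathcal A_i$ had an invariant section, $H$ would be neutral. Hence Lemma 3(a) applies to some $i$, and (7) gives $\Lambda_k\ge c\sqrt k-C$. Thus $\Lambda_k=\Theta(\sqrt k)$, and $\pi_1(M)$ has exponential growth by Lemma 8.

**$H$ is neutral and unbounded.** By Lemma 7 the architecture is nested with at most $n$ levels. Lemma 4.1 gives $\Lambda_k\le(n-1)\log k+C$.

For the lower bound, let $E_1\subsetneq T_oM$ consist of the vectors with bounded $H$-orbit. Let $E_2/E_1$ be an irreducible submodule of $T_oM/E_1$. The group $H$ is bounded on $E_1$, and on $E_2/E_1$ by Lemma 5(b). Both therefore extend to bundles with invariant metrics.

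The linear splittings $E_2/E_1\to E_2$ form an affine bundle over $\operatorname{Hom}(E_2/E_1,E_1)$, and $\mathcal G$ acts on it isometrically. An invariant splitting would give vectors outside $E_1$ with bounded orbits, so there is none. The displacement satisfies $|\delta_k|\le C\|D\Phi_k^{-1}\|+C$. By Lemma 3(a), $\|D\Phi_k^{-1}\|\ge c\sqrt k$ with probability at least $c$ for large $k$. Together with (5), this gives $\Lambda_k\ge c\log k-C$. Thus $\Lambda_k=\Theta(\log k)$.

**$H$ is bounded.** Then $M$ has an invariant Riemannian metric, so $M\to\{\text{point}\}$ is an isometric floor. By Lemma 7 the architecture is nested with one level, and $\Lambda_k=O(1)$.

The four rates are mutually exclusive. By Lemma 4.1, a nested architecture has $\Lambda_k=O(\log k)$, and one with a single level has $\Lambda_k=O(1)$. This proves both equivalences. ∎

## C Proofs of the corollaries

*Proof of Corollary 4.2.* Theorem 1 gives (a)⇒(b), since case 2 is excluded. Lemma 4.1 gives (b)⇒(c).

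If (a) fails, the smallest Lyapunov exponent is negative. For independent diffeomorphisms that are uniformly bounded in $C^2$ together with their inverses, the stable manifold theorem [26, Ch. III] then gives, almost surely, a point $y\ne x_0$ with $\operatorname{dist}(\Phi_kx_0,\Phi_ky)\to0$. So (c) fails. ∎

*Proof of Corollary 4.3.* Suppose $\lambda=0$, and take the finite cover and the tower of Theorem 2.

(a) Lift a zero of $f_u$ to the cover. On each floor, the flow of $f_u$ fixes the image of this point and acts on the fibre through it. On an isometric floor the action is isometric. On a toral floor it is a continuous family in $\mathrm{GL}_m(\mathbb Z)$, so it is trivial. All eigenvalues of $D\varphi^u_t$ at the zero therefore have modulus one, which contradicts (a).

(b) The flows act on the lowest space $M_1$ of the tower by isometries. Indeed, if that floor is toral, they act by translations. Each $x\in M$ determines a finite subset of $M_1$, namely the image of its lifts. Let $\rho(x,y)$ be the Hausdorff distance between the subsets determined by $x$ and $y$.

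The function $\rho$ is continuous and invariant, and it vanishes on the diagonal. It is not identically zero, because $M_1$ is infinite. A pair with $\rho(x,y)>0$ cannot be merged, which contradicts (b). ∎
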